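# Allocating effort across lists to estimate the observable population size: a subset sum law for capture-recapture with heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

The observable population consists of the individuals whose probability of appearing on at least one of $T$ lists exceeds a threshold. When a fixed sampling effort is divided into lists, neither this population nor the set of captured individuals depends on the division. We show that the accuracy with which its size can be estimated depends on the division very strongly. With latent, nonparametric heterogeneity, the large-sample minimax risk is asymptotic to an explicit constant divided by the number of distinct subset sums of the list efforts. Equal efforts minimize this number, at $T+1$, and efforts in the ratio $1:2:4:\cdots$ maximize it, at $2^T$. We also find the order of the finite-sample minimax risk for every division. With expected sample size $\mu$, the best order requires about $\log_2\log\mu$ doubling lists, against order $\log\mu$ equal lists. For doubling lists, and for most random divisions in large samples, the gain is attained by an estimator that does not know the efforts.

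## 1 Introduction

A capture-recapture study records which of $T$ incomplete lists each observed individual appears on, and uses the overlaps to learn about those who were missed. If capture probabilities vary arbitrarily across individuals, the overlaps cannot determine the population size $N$ (Huggins, 2001; Link, 2003). Johndrow, Lum and Manrique-Vallier (2016) therefore proposed estimating $N_\alpha$, the number of individuals whose probability $p_i$ of appearing on some list exceeds $\alpha$. Their risk calculations treat $p_i$ as known for each captured individual, so the separate lists play no part in them.

This estimand raises a question of design. Suppose that traps will be run for a fixed number of nights, and that the nights must be grouped into $T$ occasions, each yielding one list. The grouping changes neither who is caught, nor the $p_i$, nor $N_\alpha$, nor the risk when the $p_i$ are known. In practice, however, the $p_i$ are latent. Does the grouping then matter, and which one is best?

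Work on allocating effort has mostly concerned homogeneous populations, where an even division is optimal for two equally efficient occasions (Robson and Regier, 1964; Chin, Overstall and Böhning, 2025). Nonparametric work on heterogeneity has mostly concerned exchangeable trials or Poisson counts. It includes the moment bounds of Mao and Lindsay (2007), the polynomial method of Wu and Yang (2019), and minimax rates for binomial mixing distributions (Tian, Kong and Valiant, 2017; Vinayak et al., 2019; Lee and Kennedy, 2026). Closest to our target are the rates in arXiv:2612.48663 for the share of binomial probabilities above a threshold. In these binomial models, $T$ binary observations per individual identify $T$ moments.

Our first contribution is to show that unequal lists escape this limit, and to say by how much. Theorem 3.2 gives the large-sample minimax risk, with its asymptotic constant, in terms of the number of distinct subset sums of the efforts. Theorem 3.4 gives the order of the finite-sample risk for every division, and Corollary 3.5 solves the design problem up to constants. Our second contribution, Theorem 4.2, is to show that the efforts need not be known.

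Several ingredients are borrowed. Counts of distinct sums bound the dimension of likelihood spaces in panel logit models (Dano, Honoré and Weidner, 2025). The use of Blaschke products to measure approximation by arbitrary powers comes from the Müntz–Jackson theory begun by Newman (1965). Pairing an approximation with two moment-matched alternatives is the strategy of Wu and Yang (2019), among others. Doubling designs with our link function occur in the dilution series of Fisher (1922), where their purpose is to cover a wide range of a single unknown rate.

## 2 Effort and heterogeneity in capture-recapture

Let individual $i$ be encountered according to a Poisson process of rate $\lambda_i$, and scale the total effort to one. A *split* is a vector $w=(w_1,\ldots,w_T)$ of positive efforts summing to one. List $t$ records who was encountered during its share of the effort. Then $p_i=1-e^{-\lambda_i}$, and given $p_i$ the capture indicators are independent with

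$$\mathrm{pr}(X_{it}=1\mid p_i)=1-(1-p_i)^{w_t}. \tag{1}$$

This is the $M^{th}$ model with complementary log-log link, individual effects $\log\lambda_i$ and list effects $\log w_t$. We take $p_1,\ldots,p_N$ independent with distribution $F$ on $(0,1)$. The data are the histories of the $m$ captured individuals, and the target is $N_\alpha=\sum_i 1\{p_i>\alpha\}$.

Write $\mu=NE_F(P)$ for the expected sample size and $G(dp)=pF(dp)/E_F(P)$ for the length-biased distribution of $p$ among those captured. Define

$$\nu(G)=\int_{(\alpha,1]}p^{-1}G(dp),\qquad A_G(s)=\int\frac{1-(1-p)^s}{p}\,G(dp),$$

where the second integrand equals $s$ at $p=0$. Then $E(N_\alpha)=\mu\nu(G)$, and $A_G(s)$ is the probability that a captured individual is seen during a given fraction $s$ of the effort.

For a set $S$ of lists, let $w_S=\sum_{t\in S}w_t$, and let $m_S$ count the individuals on at least one list in $S$. Let $\Sigma$ be the set of all subset sums $w_S$, including $0$ and $1$, and let $D=|\Sigma|$.

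**Remark 2.1.** Given $m$, the count $m_S$ is $\mathrm{Binomial}\{m,A_G(w_S)\}$. Conversely, by inclusion-exclusion, a captured individual appears on exactly the lists in $S\ne\emptyset$ with probability

$$\sum_{W\subseteq S}(-1)^{|W|+1}A_G(w_{S^c\cup W}). \tag{2}$$

So the distribution of the observed histories determines, and is determined by, the values of $A_G$ on $\Sigma$.

The partial sums of the efforts, taken in any order, show that $D\ge T+1$, with equality only for the *equal split* $w_t=1/T$. At the other extreme, the *doubling split* $w_t=2^{t-1}/(2^T-1)$ has $D=2^T$. In both cases $\Sigma$ is an evenly spaced grid.

## 3 Estimation of $N_\alpha$ with known efforts

Some restriction on $G$ is needed, since an atom just above $\alpha$ cannot be distinguished from one just below. We leave the nearly invisible part of the population unrestricted.

**Definition 3.1 (Minimax risk of a split).** Fix $0<\alpha_0<\alpha<1$ and $M>0$. Let $\mathcal G$ be the set of distributions on $[0,1]$ whose restriction to $(\alpha_0,1]$ has a density bounded by $M$. With $\Delta^2$ denoting mean squared error, put

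$$R(w,\mu)=\mu^{-2}\inf_{\widehat N_\alpha}\ \sup\ \Delta^2(\widehat N_\alpha,N_\alpha),$$

where the supremum is over all $(N,F)$ with $NE_F(P)=\mu$ and $G\in\mathcal G$.

In this class $N$ is unbounded for every $\mu$. Throughout, $c$ and $C$ are positive constants depending only on $\alpha_0,\alpha,M$, whose values may change between appearances, and $\asymp$ means equality up to such constants. Proofs are in the Appendix.

### 3.1 Risk in large samples

If the $p_i$ of captured individuals were observed, the normalized risk would be $O(1/\mu)$ (Johndrow et al., 2016, §3.1). With latent $p_i$ it does not tend to zero. To first order, its limit depends on the split only through $D$.

**Theorem 3.2 (Subset sum law).** *Let*

$$\Lambda=\frac{\pi^2M^2(1-\alpha)^2}{48\,\alpha^2}\log\frac1{1-\alpha}.$$

*There is a sequence $\epsilon_D\to0$, depending only on $\alpha_0,\alpha,M$, such that every split with $D$ distinct subset sums satisfies*

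$$(1-\epsilon_D)\frac{\Lambda}{D}\le\inf_{\mu>0}R(w,\mu)\le\limsup_{\mu\to\infty}R(w,\mu)\le(1+\epsilon_D)\frac{\Lambda}{D}.$$

*The upper bound is attained by a linear combination of the counts $m_S$ whose coefficients do not depend on $\mu$.*

As $T$ grows, the equal split is thus the worst of all splits in large samples, with risk about $\Lambda/T$. Any split with distinct subset sums is best, with risk about $\Lambda2^{-T}$. The positions of the sums drop out because of a symmetry. The proof shows that the risk is governed by $\sum_{s\in\Sigma}(1+s)$, and this equals $3D/2$ because complementation maps $\Sigma$ onto $1-\Sigma$.

### 3.2 Risk in finite samples

A minute perturbation of the equal split makes all subset sums distinct, but cannot help at a fixed sample size. The following quantity counts the sums that a finite sample can use.

**Definition 3.3 (Effective number of subset sums).** $K(w,\mu)$ is the smallest degree of a monic polynomial $Q$ with $|Q(s)|\le1/\mu$ for all $s\in\Sigma$.

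The polynomials $\prod_{s\in\Sigma}(x-s)$ and $(x-1/2)^k$ show that, for $\mu>1$,

$$K(w,\mu)\le\min(D,\lceil\log_2\mu\rceil). \tag{3}$$

For a fixed split, $K=D$ once $\mu$ is large enough.

We use the minimum distance estimator

$$\widehat N_\alpha=m\,\nu(\widehat G),\qquad \widehat G\in\operatorname*{argmin}_{G'\in\mathcal G}\ \max_S\left|\frac{m_S}{m}-A_{G'}(w_S)\right|, \tag{4}$$

with $\widehat N_\alpha=0$ if $m=0$. The minimum exists because $\mathcal G$ is weakly compact and $A_G(s)$ is jointly continuous on $\mathcal G\times[0,1]$.

**Theorem 3.4 (Finite-sample risk of every split).** *There is a constant $\mu_0$, depending only on $\alpha_0,\alpha,M$, such that for every split and every $\mu\ge\max(\mu_0,2^T)$,*

$$R(w,\mu)\asymp\frac1{K(w,\mu)}.$$

*The estimator (4) attains this order.*

The condition $\mu\ge2^T$ asks for as many expected observations as the contingency table has cells.

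**Corollary 3.5 (Optimal allocation of effort).** *Let $\mu\ge\mu_0$.*

1. *If $\mu\ge2^T$, the equal split has $R\asymp1/T$ and the doubling split has $R\asymp1/\min(2^T,\log\mu)$.*
2. *For every $T$, the infimum of $R$ over splits with at most $T$ lists is of order $1/\min(2^T,\log\mu)$.*
3. *The lower bound $c/\log\mu$ holds even if every encounter of every individual is recorded.*

So $\lceil\log_2\log\mu\rceil$ binary indicators per individual are, up to a constant factor, as useful as continuous monitoring. To reach that order, no split can save more than a bounded number of lists.

As an illustration, take $\mu=1500$. The Chebyshev polynomial of degree six on $[0,1]$ shows that $K\le6$ for every split. Three equal lists have $K=4$. Three lists in the ratio $1:2:4$ already have $K=6$, since every monic quintic exceeds $1/721$ in modulus somewhere on $\{0,1,3,4,6,7\}/7$.

## 4 Estimation of $N_\alpha$ with unknown list effects

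In the $M^{th}$ model the list effects are usually unknown. This appears to threaten the gain from unequal lists, because $m_S/m$ then estimates an unknown curve at an unknown argument. The arguments are, however, additive in $S$, and this is enough when many subset sums are well separated.

**Definition 4.1 (Spread splits).** For an integer $k$ and $2\le b\le k$, a split is *$(k,b)$-spread* if $\Sigma$ contains $k$ points at mutual distances at least $1/(bk)$.

Let $(\widetilde G,\widetilde w)$ minimize the criterion in (4) jointly over $\mathcal G$ and the closed simplex of efforts, and put $\widetilde N_\alpha=m\,\nu(\widetilde G)$. This estimator does not use $w$, $\mu$, $k$ or $b$.

**Theorem 4.2 (Risk with unknown efforts).** *Suppose that the true split is $(k,b)$-spread, $T\le k$, $\mu\ge b^k$ and $G\in\mathcal G$. Then*

$$\mu^{-2}\Delta^2(\widetilde N_\alpha,N_\alpha)\le C/k.$$

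*Moreover, $\max_t|\widetilde w_t-w_t|\le Ce^{-ck}$ with probability at least $1-C/\mu$.*

**Corollary 4.3 (Optimal order without knowledge of the efforts).** *Uniformly over $G\in\mathcal G$:*

1. *For the doubling split and $\mu\ge2^T$, the normalized risk of $\widetilde N_\alpha$ is at most $C/\min(2^T,\log\mu)$.*
2. *If $w$ is drawn uniformly from the simplex then, with probability tending to one as $T\to\infty$, the normalized risk of $\widetilde N_\alpha$ is at most $C2^{-T}$ for all $\mu\ge2^{T2^T}$.*

By Corollary 3.5, both bounds match the best order available to an investigator who chooses the split and knows it.

## 5 Discussion

The definition of the observable population makes no reference to how effort is divided, yet the division can change the risk by a factor of order $2^T/T$. Lists of equal size repeat information, because all unions of the same number of lists estimate the same quantity. With doubling efforts, each union estimates a different one.

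The conclusion depends on model (1), which is the natural one when lists are portions of a common sampling process. Under the logit link the number of captures is sufficient for the individual effect, so the cell probabilities span only $T+1$ functions of it, whatever the list effects. We have not treated the probit link or behavioral responses to capture. The constants in Theorems 3.4 and 4.2 are not explicit, and (3) shows that $K$ is small at realistic sample sizes. The practical suggestion is therefore that a few unequal lists may replace a larger number of equal ones.

## A Appendix

### A.1 Approximation by exponentials

We write $\lambda=-\log(1-p)$ and $a=-\log(1-\alpha)$, so that $dp=e^{-\lambda}d\lambda$. Let $z_1,\ldots,z_k\in[0,1]$, with repetitions allowed, and put

$$\zeta_j=1+z_j,\qquad n=2\sum_j\zeta_j\in[2k,4k].$$

Let $V\subset L^2(0,\infty)$ be spanned by the functions $\lambda^le^{-\zeta_j\lambda}$ with $l$ less than the multiplicity of $\zeta_j$. Let $\Pi$ denote restriction to $(0,\infty)$ followed by orthogonal projection onto $V$. A quantity is *negligible* if it is $O(k^{-l})$ for every $l$, uniformly in the $z_j$.

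Let $U$ be the unitary operator on $L^2(\mathbb R)$ that multiplies the Fourier transform by

$$\prod_j\frac{i\xi-\zeta_j}{i\xi+\zeta_j}=(-1)^ke^{-i\Theta(\xi)},\qquad\Theta(\xi)=2\sum_j\arctan(\xi/\zeta_j).$$

By the Paley–Wiener theorem, $UL^2(0,\infty)$ consists of the functions in $L^2(0,\infty)$ whose Laplace transforms vanish at the $\zeta_j$, with multiplicity. It is therefore the orthogonal complement of $V$ in $L^2(0,\infty)$.

The standard Takenaka–Malmquist orthonormal basis $\phi_1,\ldots,\phi_k$ of $V$ is

$$\phi_j(\lambda)=\frac1{2\pi i}\oint e^{z\lambda}\frac{(2\zeta_j)^{1/2}}{z+\zeta_j}\prod_{l<j}\frac{z-\zeta_l}{z+\zeta_l}\,dz,$$

where the contour encloses $[-2,-1]$. The contour $|z|=4k$ gives $|\phi_j^{(l)}(0)|\le C_lk^l$. The contour $|z+3/2|=1$ gives $|\phi_j(\lambda)|\le9^ke^{-\lambda/2}$. Left shifts preserve $V$ and do not increase the norm, so every $v\in V$ satisfies

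$$\|v^{(l)}\|_\infty\le C_lk^{l+1/2}\|v\|_2,\qquad\int_{6k}^\infty|v|\le C2^{-k}\|v\|_2. \tag{5}$$

The next lemma says that, near a point $\lambda$, the space $V$ contains the frequencies below $(n/\lambda)^{1/2}$ and is orthogonal to those above.

**Lemma A.1.** *Fix $\chi\in C_c^\infty(\mathbb R)$ and a bounded function $\sigma$ whose Fourier transform has compact support $\Omega$. Let $g(\lambda)=\chi(\lambda)\sigma\{n^{1/2}(\lambda-a)\}$.*

*(a) If $\lambda\xi^2<1$ for all $(\lambda,\xi)\in\operatorname{supp}\chi\times\Omega$, then $\|g-\Pi g\|_{L^2(0,\infty)}$ is negligible.*

*(b) If $\lambda\xi^2>1$ on that set, then $\|\Pi g\|_2$ is negligible.*

*Proof.* Constants in this proof may depend on $\chi$ and $\sigma$. Write $U^{-1}g=u_-+u_+$, with the two parts supported on the negative and positive half-lines. Then $Uu_+$ is orthogonal to $V$. The restriction of $Uu_-$ to $(0,\infty)$ is orthogonal to $UL^2(0,\infty)$, so it lies in $V$ and equals $\Pi g$. It suffices to show that $\|u_+\|_2$ is negligible in case (a), and $\|u_-\|_2$ in case (b).

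Choose $\rho\in C_c^\infty(\mathbb R)$ equal to one on an $\epsilon$-neighborhood of $\Omega$, such that the assumed inequality still holds on $\operatorname{supp}\chi\times\operatorname{supp}\rho$. Obtain $g_\rho$ by multiplying the Fourier transform of $g$ by $\rho(n^{-1/2}\xi)$. The part of $\chi$ with frequencies above $\epsilon n^{1/2}$ has negligible norm and $\sigma$ is bounded, so $\|g-g_\rho\|_2$ is negligible. Also

$$U^{-1}g_\rho(x)=\frac{(-1)^k}{2\pi}\int g(\lambda)\int\rho(n^{-1/2}\xi)\,e^{i\Phi(\xi)}\,d\xi\,d\lambda,\qquad\Phi(\xi)=\xi(x-\lambda)+\Theta(\xi).$$

From $\Theta'(\xi)=\sum_j2\zeta_j/(\zeta_j^2+\xi^2)$ we obtain

$$\frac n{4+\xi^2}\le\Theta'(\xi)\le\frac n{1+\xi^2},\qquad|\Theta^{(l+1)}(\xi)|\le\frac{C_l\,\Theta'(\xi)}{(1+|\xi|)^l}.$$

For large $n$, on the domain of integration, we have $\lambda\le(1-c)\Theta'$ in case (a) and $\lambda\ge(1+c)\Theta'$ in case (b). Hence $|\Phi'|\ge c(\Theta'+|x|)$ for $x\ge0$ in case (a), and for $x\le0$ in case (b).

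On that domain $|\xi|\le Cn^{1/2}$, so $\Theta'\ge c$ and $(1+|\xi|)\Theta'\ge cn^{1/2}$. The $l$th derivative of the cutoff is at most $C_l(1+|\xi|)^{-l}$. After $l$ integrations by parts in $\xi$, the inner integrand is therefore bounded by

$$C_l\{(1+|\xi|)(\Theta'+|x|)\}^{-l}\le C_l\,n^{-(l-1)/2}(1+|x|)^{-1}.$$

The range of $\xi$ has length $O(n^{1/2})$, $\|g\|_1\le C$, and $l$ is arbitrary. This proves both claims. ∎

Put $\kappa=\pi M(1-\alpha)a^{1/2}/(4\alpha)$, so that $\Lambda=\kappa^2/3$.

**Lemma A.2.** *The following hold for large $k$, with $o(1)\to0$ as $k\to\infty$ uniformly in the $z_j$.*

*(i) If the $z_j$ are distinct, there are real $\gamma_j$ with $\|\sum_j\gamma_je^{-\zeta_j\lambda}\|_2\le C$ and*

$$\sup_{G\in\mathcal G}\Big|\sum_j\gamma_jA_G(z_j)-\nu(G)\Big|\le\{\kappa+o(1)\}\,n^{-1/2}.$$

*(ii) Suppose that $0$ and $1$ are among the $z_j$. For every $\mu>0$ there are two populations $(N,F_\pm)$ with the same $N$, expected sample size $\mu$, and $G_\pm\in\mathcal G$, such that*

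$$\nu(G_+)-\nu(G_-)\ge\{2\kappa-o(1)\}\,n^{-1/2}.$$

*They satisfy $(G_+-G_-)(dp)=p\,h(\lambda)\,dp$, where $|h|\le C$ and $h$ is orthogonal to $V$.*

*Proof.* Fix a small $\eta>0$, and let $J\subset(\alpha_0,1)$ be the interval of $p$ on which $|\lambda-a|\le\eta$. Choose $\chi\in C_c^\infty(a-\eta,a+\eta)$ with $0\le\chi\le1$ and $\chi=1$ near $a$. In both parts we let $k\to\infty$ and then $\eta\to0$.

(i) We use the classical best $L^1$ approximation of a step (Vaaler, 1985, Theorem 4, after rescaling). There is a bounded real function $H$, with Fourier transform supported in $[-1,1]$, such that $H_0=H-1_{(0,\infty)}$ is odd away from the origin and $\int|H_0|=\pi/2$.

Choose $\chi_1\in C_c^\infty(-1,a)$ equal to $1-\chi$ on $[0,a)$. With $\omega=\{n/(a+2\eta)\}^{1/2}$, put

$$g(\lambda)=e^{-\lambda}\big[\chi_1(\lambda)+\chi(\lambda)H\{\omega(a-\lambda)\}\big].$$

Then $g(0)=1$, and $e^\lambda g=1\{\lambda<a\}+\chi H_0\{\omega(a-\lambda)\}$ for $\lambda\ge0$. Write $\Pi g=\sum_j\gamma_je^{-\zeta_j\lambda}$, which has norm at most $C$, and let $y=g-\Pi g$ on $[0,\infty)$.

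Lemma A.1(a), applied to each term of $g$, shows that $\|y\|_2$ is negligible. By the second bound in (5), so is $\|y\|_1$. The first bound gives $\|y''\|_\infty=O(k^{5/2})$. Taylor's theorem on intervals of length $\epsilon$ gives

$$\|y\|_\infty+\epsilon\|y'\|_\infty\le C\big(\epsilon^{-1/2}\|y\|_2+\epsilon^2\|y''\|_\infty\big).$$

Taking $\epsilon$ to be a high negative power of $k$ shows that $\|y\|_\infty$ and $\|y'\|_\infty$ are negligible too.

For $\lambda\neq a$,

$$\sum_j\gamma_j(1-e^{-z_j\lambda})-1\{\lambda>a\}=\{e^\lambda y(\lambda)-y(0)\}-\chi(\lambda)H_0\{\omega(a-\lambda)\}.$$

Divide by $p$ and integrate against $G$. The left side becomes $\sum_j\gamma_jA_G(z_j)-\nu(G)$. The first term on the right contributes at most $C(\|y\|_\infty+\|y'\|_\infty)$ on $[0,\alpha_0]$ and at most $C(\|y\|_1+|y(0)|)$ on $(\alpha_0,1]$, both negligible. On $J$ the density of $G$ lies in $[0,M]$, and the positive and negative parts of $H_0$ each integrate to $\pi/4$. So the second term contributes, in absolute value, at most

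$$M\max_{p\in J}\frac{1-p}{p}\cdot\frac{\pi}{4\omega}.$$

Multiplied by $n^{1/2}$, this tends to $\kappa$ as $\eta\to0$.

(ii) A sufficiently high Fejér mean of $\operatorname{sign}(\sin x)$ is a finite sum $\sigma(x)=\sum_{j\ge1}\sigma_j\sin jx$ with $|\sigma|\le1$ and $\sum_j\sigma_j/j\ge\pi/2-\eta$. Now let $\omega=\{n/(a-2\eta)\}^{1/2}$, and put

$$g=\chi\,\sigma\{\omega(\lambda-a)\},\qquad h=M_\eta\,(g-\Pi g),\qquad M_\eta=\frac{(1-\eta)M}{\max J}.$$

By Lemma A.1(b) and (5), $\|\Pi g\|_\infty$ is negligible. Since $0$ and $1$ are among the $z_j$, we have $\int h\,dp=\int p\,h\,dp=0$.

Let $G_0$ have density $M/2$ on $J$ and $p\min(M,1)/2$ elsewhere, with its remaining mass, which is positive for small $\eta$, at a point $p_0\in(0,\alpha_0)$. For large $k$, the measures $G_\pm=G_0\pm\frac12p\,h\,dp$ belong to $\mathcal G$. They have the same finite value of $\int p^{-1}dG_\pm$, which increases continuously to infinity as $p_0\downarrow0$. Choose $p_0$ so that $N=\mu\int p^{-1}dG_\pm$ is an integer, and let $F_\pm(dp)=(\mu/N)p^{-1}G_\pm(dp)$. Integration by parts gives

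$$\nu(G_+)-\nu(G_-)=\int_a^\infty he^{-\lambda}d\lambda=\frac{M_\eta e^{-a}}{\omega}\sum_j\frac{\sigma_j}{j}+O(n^{-1}),$$

and the claim follows on letting $\eta\to0$. ∎

For the pair in (ii),

$$A_{G_+}(s)-A_{G_-}(s)=-\int_0^\infty h(\lambda)e^{-(1+s)\lambda}d\lambda. \tag{6}$$

This function is analytic and bounded by $C$ on $\operatorname{Re}s\ge-1/2$, and it vanishes at the $z_j$ with multiplicity.

### A.2 Proof of Theorem 3.2

Bounded values of $D$ can be absorbed into $\epsilon_D$, using the estimator zero for the upper bound. For large $D$, let $z_1,\ldots,z_D$ enumerate $\Sigma$. Since $\Sigma=1-\Sigma$, we have $n=3D$.

Choose sets $S_j$ with $w_{S_j}=z_j$, and take $\gamma_j$ from Lemma A.2(i). The difference $\sum_j\gamma_jm_{S_j}-N_\alpha$ has mean at most $\mu\{\kappa+o(1)\}(3D)^{-1/2}$ in absolute value. Its standard deviation is at most $\mu^{1/2}(\sum_j|\gamma_j|+\alpha^{-1/2})$. Letting $\mu\to\infty$ gives the upper bound.

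By (2) and (6), the two populations in Lemma A.2(ii) give the data the same distribution. Their values of $E(N_\alpha)$ differ by at least $\mu\{2\kappa-o(1)\}(3D)^{-1/2}$. Any estimator has a bias of at least half this amount under one of them, which gives the lower bound. ∎

### A.3 Two stability lemmas

For an interval $I$, let $I_r$ be its open $r$-neighborhood in the complex plane. For every $G\in\mathcal G$, the function $A_G$ is analytic on $[0,1]_{1/2}$, has $A_G(0)=0$ and $A_G(1)=1$, and satisfies

$$|A_G|\le C\ \text{ on }[0,1]_{1/2},\qquad A_G'\ge\int(1-p)\,G(dp)\ge c\ \text{ on }[0,1]. \tag{7}$$

For the first bound, the integrand of $A_G$ is bounded when $p\le\alpha_0$, and is at most $C(1-p)^{-1/2}$ when $p>\alpha_0$. The second uses $\lambda\ge p$ and the density bound near $p=1$.

The first lemma is a standard form of propagation of smallness for analytic functions.

**Lemma A.3.** *Let $I$ have length at most one, let $0<r\le1/2$, and let $u$ be analytic on $I_r$ with $|u|\le1$.*

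*(i) Suppose that $|u|\le\delta$ at points $s_0,\ldots,s_j\in I$ satisfying $\prod_{l\ne i}|s_i-s_l|\ge\tau$ for all $i$. Then $\sup_I|u|\le q^j+2\cdot3^j\delta/\tau$, where $q<1$ depends only on $r$.*

*(ii) Let $b\ge2$. Suppose that $|u|\le C_1b^{-c_1k}$ at $c_1k$ or more points of $I$ with mutual distances at least $1/(bk)$. Then $\sup_I|u|\le C_2e^{-c_2k}$, where $c_2,C_2>0$ depend only on $r,c_1,C_1$.*

*Proof.* (i) The Lagrange interpolant $L$ of $u$ at the $s_i$ is bounded on $I_r$ by $(j+1)(3/2)^j\delta/\tau$, which is at most $\beta=3^j\delta/\tau$. Fix $s\in I$ and map $I_r$ conformally onto the unit disc, sending $s$ to zero. The hyperbolic diameter of $I$ in $I_r$ is at most $2/r$, so the image of $I$ lies within radius $q=\tanh(1/r)$. As $u-L$ has $j+1$ zeros in $I$, Jensen's formula gives $|u(s)-L(s)|\le(1+\beta)q^{j+1}$.

(ii) We may assume that $k$ is large. Use $j+1$ of the points, where $j=\lfloor\epsilon k\rfloor$ and $\epsilon<c_1$. Since $i!\,(j-i)!\ge j!\,2^{-j}\ge(j/6)^j$, part (i) applies with $\tau=\{\epsilon/(12b)\}^j$. Its second term is at most $2C_1(36b/\epsilon)^{\epsilon k}b^{-c_1k}$. For $\epsilon$ small enough, this is at most $2C_1b^{-c_1k/2}$ for every $b\ge2$. ∎

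**Lemma A.4.** *If $G,G'\in\mathcal G$ and $|A_G-A_{G'}|\le Ce^{-ck}$ on $[0,1]$, then $|\nu(G)-\nu(G')|\le C'k^{-1/2}$, where $C'$ depends only on $c,C,\alpha_0,\alpha,M$.*

*Proof.* We may assume that $k$ is large. Apply Lemma A.2(i) to the points $j/l$, $j=0,\ldots,l$, and put $Q(x)=\sum_j\gamma_jx^j$. With $x=e^{-\lambda/l}$, the norm bound in that lemma gives $\int_{1/2}^1Q^2\le C4^l$. Expansion in the Legendre polynomials of $[1/2,1]$ then gives $\sum_j|\gamma_j|\le C^l$. Hence

$$|\nu(G)-\nu(G')|\le Cl^{-1/2}+C^le^{-ck}.$$

Take $l=\lfloor\epsilon k\rfloor$ for a small constant $\epsilon$. ∎

### A.4 Proof of Theorem 3.4

*Upper bound.* Let $\mathcal E$ be the event that $m\ge\mu/2$ and $\max_S|m_S/m-A_G(w_S)|\le\mu^{-1/4}$. By the inequalities of Chebyshev and Hoeffding, and since $2^T\le\mu$,

$$\mathrm{pr}(\mathcal E^c)\le4/\mu+2^{T+1}\exp(-\mu^{1/2})\le C/\mu.$$

Since $0\le\nu\le1/\alpha$, $\operatorname{var}(m)\le\mu$ and $\operatorname{var}(N_\alpha)\le\mu/\alpha$, any estimator $\widehat G$ satisfies

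$$\mu^{-2}\Delta^2\{m\,\nu(\widehat G),N_\alpha\}\le2E\big[\{\nu(\widehat G)-\nu(G)\}^2\,1_{\mathcal E}\big]+C/\mu. \tag{8}$$

For the estimator (4), on $\mathcal E$ we have $|A_{\widehat G}-A_G|\le\delta=2\mu^{-1/4}$ throughout $\Sigma$.

Let $\tau_j$ be the minimum of $\max_\Sigma|Q|$ over monic $Q$ of degree $j$, and take $j=\lfloor(K-1)/16\rfloor$. Then $\tau_j^{16}\ge\tau_{16j}>1/\mu$. Also $\tau_j\le2^{-j}$, so $\mu^{1/16}>2^j$ and

$$3^j\delta/\tau_j\le2\cdot3^j\mu^{-3/16}\le2(3/8)^j.$$

Choose $s_0,\ldots,s_j\in\Sigma$ to maximize the product of their mutual distances. Each $s_i$ then maximizes $\prod_{l\ne i}|s-s_l|$ over $s\in\Sigma$, so $\prod_{l\ne i}|s_i-s_l|\ge\tau_j$. By (7) and Lemma A.3(i), $|A_{\widehat G}-A_G|\le Ce^{-cK}$ on $[0,1]$. Lemma A.4, (8) and (3) now bound the normalized risk by $C/K$.

*Lower bound.* Let $Q$ be monic of degree $K$ with $|Q|\le1/\mu$ on $\Sigma$. We may assume that its zeros lie in $[0,1]$, since moving a zero to the nearest point of $[0,1]$ does not increase $|Q|$ there. Apply Lemma A.2(ii) to $0$, $1$ and the zeros of $Q^L$, where $L$ is a large constant integer. This gives $\nu(G_+)-\nu(G_-)\ge cK^{-1/2}$.

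Dividing (6) by the Blaschke product of the half-plane $\operatorname{Re}s>-1/2$ and using the maximum principle, we find for $s\in\Sigma$ that

$$|A_{G_+}(s)-A_{G_-}(s)|\le C\prod_j\frac{|s-z_j|}{s+1+z_j}\le C|Q(s)|^L\le C\mu^{-L}.$$

By (2), the two distributions of one individual's history differ by at most $C(\mu/N)3^T\mu^{-L}$ in total variation. As $3^T\le\mu^2$, the distributions of the data differ by at most $C\mu^{3-L}\le1/2$.

By Le Cam's two-point inequality, any estimator has root mean squared error at least $c\mu K^{-1/2}$ for $\mu\nu(G)$ under one of the two populations. Replacing $\mu\nu(G)$ by $N_\alpha$ changes this error by at most $(\mu/\alpha)^{1/2}$. By (3), that is less than half the bound when $\mu\ge\mu_0$. ∎

### A.5 Proof of Corollary 3.5

Suppose that $\Sigma$ is an evenly spaced grid and $1\le j<D$. Then $\Sigma$ contains points $s_0<\cdots<s_j$ with gaps at least $1/(2j)$. For monic $Q$ of degree $j$,

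$$1=\sum_i\frac{Q(s_i)}{\prod_{l\ne i}(s_i-s_l)}\le\frac{(4j)^j}{j!}\max_\Sigma|Q|\le11^j\max_\Sigma|Q|.$$

So $K\ge\min(D,\log\mu/\log11)$. With (3) and Theorem 3.4, this proves part 1.

For part 3, let $Y\sim\mathrm{Poisson}(\lambda)$ be an individual's total number of encounters. Given $Y$, the encounter times, and hence the history under any split, have a distribution free of $F$. Apply Lemma A.2(ii) to the point $0$ and to the point $1$ repeated $l=\lceil2\log_2\mu\rceil$ times. The two values of $\mathrm{pr}(Y=j)$ differ by

$$\frac\mu N\int_0^\infty h(\lambda)\frac{\lambda^j}{j!}e^{-2\lambda}d\lambda.$$

This is zero for $j<l$, and at most $C(\mu/N)2^{-j}$ in absolute value otherwise. The distributions of the complete data thus differ by at most $C\mu2^{-l}\le C/\mu$ in total variation. The two-point argument above gives the bound $c/\log\mu$, after increasing $\mu_0$ if necessary.

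For part 2, the lower bound follows from Theorem 3.4 and $K\le2^T$ when $2^T\le\log\mu$, and from part 3 otherwise. The upper bound is part 1 for the doubling split with $\min(T,\lceil\log_2\log\mu\rceil)$ lists. ∎

### A.6 Proof of Theorem 4.2

We may assume that $k$ is large. Since $2^T\le b^k\le\mu$, the bound on $\mathrm{pr}(\mathcal E^c)$ and (8) still hold. We work on $\mathcal E$, where

$$|A_G(w_S)-A_{\widetilde G}(\widetilde w_S)|\le2\mu^{-1/4}\quad\text{for all }S.$$

Define $\psi=A_{\widetilde G}^{-1}\circ A_G$, an increasing bijection of $[0,1]$. We show that it is close to the identity.

By (7) and Cauchy's estimates, $\operatorname{Re}A_{\widetilde G}'\ge c$ on a fixed convex neighborhood of $[0,1]$. So $A_{\widetilde G}$ is injective there, and by Koebe's quarter theorem its image contains a fixed neighborhood of $[0,1]$. Hence $\psi$ is analytic and bounded by $C$ on $[0,1]_r$, where $r$ depends only on $\alpha_0,\alpha,M$. The derivative bound in (7) also gives

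$$|\psi(w_S)-\widetilde w_S|\le C\mu^{-1/4}\le Cb^{-k/4}\quad\text{for all }S. \tag{9}$$

Fix $t$, and consider $u_t(s)=\psi(s+w_t)-\psi(s)-\widetilde w_t$ on $[0,1-w_t]$. By (9), $|u_t(w_S)|\le Cb^{-k/4}$ whenever $t\notin S$. Every point of $\Sigma$ has the form $w_S$ or $w_S+w_t$ with $t\notin S$, and at least half of the $k$ separated points have the same form. So these $w_S$ include $k/2$ points at mutual distances at least $1/(bk)$. Lemma A.3(ii) gives $|u_t|\le Ce^{-ck}$ on all of $[0,1-w_t]$. Adding the lists of a set $S$ one at a time, and using $T\le k$, we obtain

$$|\psi(s+w_S)-\psi(s)-\widetilde w_S|\le Cke^{-ck}\qquad(0\le s\le1-w_S). \tag{10}$$

Since $\Sigma=1-\Sigma$, we may assume that at least $k/2$ of the separated points lie in $[0,1/2]$. There are then sets $S,S'$ with $w_{S'}<w_S\le1/2$ whose difference $d=w_S-w_{S'}$ satisfies

$$k^{-2}\le1/(bk)\le d\le2/k.$$

Put $x_i=w_{S'}+id$ for integers $0\le i\le1/(2d)$. Subtracting (10) for $S'$ from (10) for $S$, at $s=id$, shows that every increment $\psi(x_{i+1})-\psi(x_i)$ is within $Cke^{-ck}$ of $\widetilde w_S-\widetilde w_{S'}$.

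Let $\ell$ be the affine function that agrees with $\psi$ at $x_0$ and $x_1$. Its slope is bounded by $C$, and $|\psi(x_i)-\ell(x_i)|\le Ck^3e^{-ck}$ for all $i$. The $x_i$ contain a progression of at least $k/8$ points with step between $2/k$ and $4/k$. A second application of Lemma A.3(ii), now with $b=2$, gives $|\psi-\ell|\le Ce^{-ck}$ on $[0,1]$. Since $\psi(0)=0$ and $\psi(1)=1$,

$$|\psi(s)-s|\le Ce^{-ck}\qquad(0\le s\le1).$$

With (9), this proves the claim about $\widetilde w$. It also gives

$$|A_G(s)-A_{\widetilde G}(s)|=|A_{\widetilde G}\{\psi(s)\}-A_{\widetilde G}(s)|\le Ce^{-ck}\qquad(0\le s\le1).$$

Lemma A.4 and (8) complete the proof. ∎

### A.7 Proof of Corollary 4.3

The doubling split is $(k,2)$-spread for every $2\le k\le2^T$. Part 1 is trivial for $\mu<4$, and otherwise follows from Theorem 4.2 with $k=\min(2^T,\lfloor\log_2\mu\rfloor)\ge T$.

For part 2, write $w_t=Z_t/\sum_lZ_l$, where the $Z_t$ are independent standard exponential variables. There are fewer than $3^T$ nonzero combinations of the $Z_t$ with coefficients in $\{-1,0,1\}$, and each has a density bounded by one. The probability that two different subsets have sums within $4^{-T}$ of each other is therefore at most

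$$\mathrm{pr}\Big(\sum_tZ_t>2T\Big)+3^T\cdot4T\,4^{-T}\le\frac1T+4T\Big(\frac34\Big)^T.$$

Outside this event the split is $(2^T,2^T)$-spread, and Theorem 4.2 applies with $k=b=2^T$. ∎
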